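# Convergence of Gradient Temporal-Difference Learning by Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lim, Park, and Choi proved that two saddle-point variants of gradient temporal-difference (GTD) learning, GTD3 and GTD4, converge with probability one. Their proofs combine stability of a primal-dual differential equation with the Borkar–Meyn theorem. This note proves the same theorems, under the same hypotheses, by expanding the fourth power of the Euclidean norm twice. The proof uses no differential equation, eigenvalue analysis, strict Lyapunov function, or martingale convergence theorem. Short additions cover GTD2, GTD5, the multipliers, and diminishing regularization weights.

**Index Terms.** Reinforcement learning, temporal-difference learning, saddle-point problem, stochastic approximation, almost sure convergence.

## I. Introduction

Temporal-difference learning can diverge when a linear model is trained on off-policy data. The GTD algorithms of Sutton et al. [1] avoid this by updating an auxiliary vector together with the weights. Lee, Lim, Park, and Choi [2] treated that vector as a Lagrange multiplier and obtained three further algorithms, GTD3, GTD4, and GTD5. Their main result [2, Thm. 1] is that GTD3 converges almost surely to the solution of the projected Bellman equation. Its companion [2, Thm. 2] is that GTD4 converges to a regularized solution.

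Our aim is an elementary proof of these results. The obstacle is that the Euclidean distance to the saddle point is damped only through the weights, since the GTD3 multiplier has no damping of its own. The usual proofs first establish asymptotic stability of the mean dynamics and then invoke a stochastic convergence theorem. We remove both steps. The contributions are the following.

1. *Fourth-moment lemma:* One algebraic identity, applied to the full error and then to the weight error, shows that the fourth power of the latter has absolutely summable increments. Beyond taking expectations, the only probabilistic fact used is that a nonnegative random variable with finite mean is almost surely finite.
2. *Convergence at full strength:* Both theorems of [2] follow for every initial point and every Robbins–Monro step-size sequence. No projection, monotonicity of the step-sizes, or boundedness of the iterates is assumed.
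3. *Extensions:* The same argument handles GTD2, GTD5, the multipliers, and the diminishing weights used heuristically in the experiments of [2].

The closest earlier work is as follows. Stability of GTD-type mean dynamics is obtained from an eigenvalue calculation in [1], from the theorem of Qu and Li [3] in [2], [4], and from LaSalle's principle in [5]. All of these analyses finish with the Borkar–Meyn theorem [6]. A shorter general route combines a strict Lyapunov function with the Robbins–Siegmund theorem [7]; see [8], [9].

Our proof borrows two ideas. Showing that a function tends to zero by bounding the total variation of a higher power is the device behind Tao's version of Barbălat's lemma [10]; see also [11]. Using fourth moments to prove almost sure convergence goes back to Cantelli's strong law, and higher-moment analyses of stochastic approximation appear in [9]. What we add is the observation that the fourth-moment drift supplies exactly the weighted sum that the total-variation bound needs. We are not aware of an earlier proof along these lines.

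## II. Preliminaries

### A. Markov decision process

We work in the setting of [2]. The state and action spaces are finite, $P$ is the transition kernel, $r(s,a,s')$ is the reward, and $\gamma\in(0,1)$ is the discount factor. The target policy $\pi$ has transition matrix $P^\pi$ and expected reward vector $R^\pi$. The behavior policy $\beta$ satisfies $\beta(a|s)>0$ whenever $\pi(a|s)>0$, as importance sampling requires.

Let $d^\beta$ be a positive state distribution and let $D^\beta=\operatorname{diag}(d^\beta)$. The feature matrix $\Phi$ has rows $\phi(s)^T$ with $\phi(s)\in\mathbb R^q$. Put

$$
A=\Phi^TD^\beta(I-\gamma P^\pi)\Phi,\qquad b=\Phi^TD^\beta R^\pi,\qquad C=\Phi^TD^\beta\Phi .
$$

**Assumption 1.** $\Phi$ has full column rank and $A$ is nonsingular.

Thus $C\succ0$, and the projected Bellman equation $A\theta=b$ has the unique solution $\theta^*=A^{-1}b$.

### B. Samples and step-sizes

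**Assumption 2.** The triples $(s_k,a_k,s_k')$, $k\ge0$, are i.i.d., with $s_k\sim d^\beta$, $a_k\sim\beta(\cdot|s_k)$, and $s_k'\sim P(\cdot|s_k,a_k)$. The step-sizes are deterministic and satisfy

$$
\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty. \tag{1}
$$

Assumptions 1 and 2 are those of [2] and are in force throughout. The initial point is fixed and arbitrary. A random initial point independent of the samples is covered by conditioning on it. We write $\mathcal F_k$ for the $\sigma$-field generated by the samples with index below $k$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

## III. Review of the GTD Algorithms

Let $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s_k')$, and $\rho_k=\pi(a_k|s_k)/\beta(a_k|s_k)$. Define

$$
A_k=\phi_k(\phi_k-\gamma\rho_k\phi_k')^T,\qquad b_k=\rho_k\,r(s_k,a_k,s_k')\,\phi_k,\qquad C_k=\phi_k\phi_k^T .
$$

These quantities take finitely many values and are independent of $\mathcal F_k$. Their means are $A$, $b$, and $C$, because $\rho_k$ turns an average over $\beta$ into an average over $\pi$. Algorithms 1–4 of [2] all have the form

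$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\,(A_k^T\lambda_k-G_k\theta_k),\\
\lambda_{k+1}&=\lambda_k+\alpha_k\,(b_k-A_k\theta_k-H_k\lambda_k),
\end{aligned} \tag{2}
$$

with the following choices, where $\sigma\ge0$.

| | GTD2 | GTD3 | GTD4 | GTD5 |
|---|---|---|---|---|
| $G_k$ | $0$ | $C_k$ | $C_k$ | $C_k$ |
| $H_k$ | $C_k$ | $0$ | $\sigma C_k$ | $\sigma I$ |

Write $G=\mathbb E G_k$ and $H=\mathbb E H_k$. Both are positive semidefinite. Recursion (2) is stochastic gradient descent-ascent on

$$
L(\theta,\lambda)=\tfrac12\theta^TG\theta+\lambda^T(b-A\theta)-\tfrac12\lambda^TH\lambda ,
$$

whose saddle points $(\bar\theta,\bar\lambda)$ are the solutions of

$$
A^T\bar\lambda=G\bar\theta,\qquad A\bar\theta+H\bar\lambda=b. \tag{3}
$$

## IV. Fourth-Moment Approach

Squaring $\|v+h\|^2=\|v\|^2+(2v^Th+\|h\|^2)$ gives

$$
\|v+h\|^4-\|v\|^4=4\|v\|^2v^Th+e,\qquad e=2\|v\|^2\|h\|^2+(2v^Th+\|h\|^2)^2. \tag{4}
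$$

If $\|v\|\le w$ and $\|h\|\le tw$ with $0\le t\le1$, then

$$
0\le e\le 2t^2w^4+(3tw^2)^2=11t^2w^4 .
$$

The next lemma uses this identity twice and contains the whole convergence argument.

**Lemma 1.** *Let $(u_k)$ be random vectors adapted to $(\mathcal F_k)$, with $u_0$ deterministic, and let $x_k$ consist of a fixed subset of the coordinates of $u_k$. Suppose that (1) holds and that, for some constants $K,c>0$ and all $k$,*

$$
\|u_{k+1}-u_k\|\le K\alpha_k\|u_k\|, \tag{5}
$$

$$
\mathbb E\big[u_k^T(u_{k+1}-u_k)\,\big|\,\mathcal F_k\big]\le-c\,\alpha_k\|x_k\|^2. \tag{6}
$$

*Then $x_k\to0$ almost surely.*

*Proof.* By (5), each $u_k$ is a bounded random vector, so

$$
m_k=\mathbb E\|u_k\|^4,\qquad \ell_k=\mathbb E\big[\|u_k\|^2\|x_k\|^2\big]
$$

are finite. Choose $N$ such that $K\alpha_k\le1$ for $k\ge N$. All indices and sums below are over $k\ge N$. Put $\varepsilon_k=11K^2\alpha_k^2$, which is summable.

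Both $u_k$ and $x_k$ have norm at most $\|u_k\|$ and an increment of norm at most $K\alpha_k\|u_k\|$. Hence (4) applies to either sequence, with $0\le e\le\varepsilon_k\|u_k\|^4$.

First apply (4) to $u_k$ and take expectations. Since $\|u_k\|^2$ is $\mathcal F_k$-measurable, (6) gives

$$
m_{k+1}\le(1+\varepsilon_k)\,m_k-4c\,\alpha_k\ell_k. \tag{7}
$$

Dropping the last term shows that $m_k\le m:=m_N\exp(\sum_j\varepsilon_j)$. Summing (7) then gives

$$
4c\sum_k\alpha_k\ell_k\le m_N+m\sum_k\varepsilon_k<\infty. \tag{8}
$$

Next apply (4) to $x_k$ and take absolute values. The linear term is at most $4K\alpha_k\|x_k\|^3\|u_k\|\le4K\alpha_k\|x_k\|^2\|u_k\|^2$ in absolute value. Therefore

$$
\mathbb E\,\Big|\|x_{k+1}\|^4-\|x_k\|^4\Big|\le4K\alpha_k\ell_k+m\,\varepsilon_k .
$$

We also have $\mathbb E\|x_k\|^4\le\ell_k$. By (8), the two nonnegative series

$$
\sum_k\Big|\|x_{k+1}\|^4-\|x_k\|^4\Big|\qquad\text{and}\qquad\sum_k\alpha_k\|x_k\|^4
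$$

have finite means, so both are almost surely finite. Finiteness of the first implies that $\|x_k\|^4$ converges. Finiteness of the second forces the limit to be zero, since $\sum_k\alpha_k=\infty$. ∎

**Remark 1.** Squares would not suffice in this argument. Their drift controls $\alpha_k\|x_k\|^2$, whereas the increment of $\|x_k\|^2$ can be of the larger order $\alpha_k\|x_k\|\|u_k\|$. For fourth powers the comparison reverses: the drift controls $\alpha_k\|x_k\|^2\|u_k\|^2$, which dominates $\alpha_k\|x_k\|^3\|u_k\|$.

We now check the hypotheses of the lemma for (2).

**Proposition 1.** *Let $(\bar\theta,\bar\lambda)$ solve (3), and put*

$$
x_k=\theta_k-\bar\theta,\qquad y_k=\lambda_k-\bar\lambda,\qquad u_k=(1,x_k,y_k)\in\mathbb R^{1+2q}.
$$

*Then (5) holds for some $K$. If $G\succ0$, then (6) also holds, and so $\theta_k\to\bar\theta$ almost surely.*

*Proof.* For each value of the sample, the update direction in (2) is affine in $(x_k,y_k)$ and hence linear in $u_k$. Thus $u_{k+1}-u_k=\alpha_kB_ku_k$, where $B_k$ ranges over a fixed finite set of matrices. This proves (5).

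Averaging (2) over the current sample and using (3), we obtain

$$
\begin{aligned}
\mathbb E[x_{k+1}-x_k\mid\mathcal F_k]&=\alpha_k(A^Ty_k-Gx_k),\\
\mathbb E[y_{k+1}-y_k\mid\mathcal F_k]&=\alpha_k(-Ax_k-Hy_k).
\end{aligned} \tag{9}
$$

Take inner products with $x_k$ and $y_k$, respectively, and add. The terms containing $A$ cancel, leaving

$$
\mathbb E\big[u_k^T(u_{k+1}-u_k)\,\big|\,\mathcal F_k\big]=-\alpha_k\big(x_k^TGx_k+y_k^THy_k\big). \tag{10}
$$

If $G\succ0$, this implies (6) because $H\succeq0$, and Lemma 1 applies. ∎

To prove the two theorems of [2], it remains only to solve (3).

## V. GTD3

**Theorem 1** ([2, Thm. 1]). *The GTD3 iterates satisfy $\theta_k\to\theta^*$ with probability one.*

*Proof.* Here $G=C\succ0$ and $H=0$. The pair $\theta^*=A^{-1}b$, $\lambda^*=A^{-T}C\theta^*$ solves (3). Apply Proposition 1. ∎

## VI. GTD4 & 5

**Theorem 2** ([2, Thm. 2] in the case of GTD4). *For every $\sigma\ge0$, the iterates of GTD4 and GTD5 satisfy*

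$$
\theta_k\to(A+HA^{-T}C)^{-1}b
$$

*with probability one, where $H=\sigma C$ for GTD4 and $H=\sigma I$ for GTD5.*

*Proof.* Again $G=C\succ0$. The matrix $W=AC^{-1}A^T+H$ is positive definite, and

$$
\bar\lambda=W^{-1}b,\qquad \bar\theta=C^{-1}A^TW^{-1}b
$$

solve (3). The matrix $A+HA^{-T}C=WA^{-T}C$ has inverse $C^{-1}A^TW^{-1}$, so $\bar\theta$ is the stated vector. Apply Proposition 1. ∎

For GTD4 the limit is $(A+\sigma CA^{-T}C)^{-1}b$. This equals the vector $\hat\theta_\sigma=-(-A+\sigma E)^{-1}b$ of [2], where $E=-CA^{-T}C$.

**Remark 2.** In [2], the algorithms attach $\sigma$ to the $\lambda$-regularizer, while the displayed Lagrangians attach it to the $\theta$-regularizer. Theorem 2 follows the algorithms. The other convention has $H_k=C_k$ and $G_k=\sigma C_k$ or $\sigma I$. For $\sigma>0$, the same proof with $G$ in place of $C$ gives the limit $(A+HA^{-T}G)^{-1}b$, which for GTD4 is again $\hat\theta_\sigma$. For $\sigma=0$ that convention gives GTD2, treated in Section VII.

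The experiments in [2] remove the bias by taking $\sigma_k=100/(k+100)$, with $\alpha_k=5/(k+5)$ or $10/(k+10)$. These schedules are outside the theorems of that paper, but the present argument covers them.

**Proposition 2.** *In GTD4 or GTD5, replace $\sigma$ by a bounded deterministic sequence $\sigma_k\ge0$ with $\sum_k\alpha_k\sigma_k<\infty$. Then $\theta_k\to\theta^*$ with probability one.*

*Proof.* Define $u_k$ as in Proposition 1, centered at the GTD3 saddle point $(\theta^*,\lambda^*)$. Since $(\sigma_k)$ is bounded, the matrices $B_k$ are uniformly bounded and (5) holds.

Let $S=C$ for GTD4 and $S=I$ for GTD5. Compared with GTD3, the right side of (10) gains the term

$$
-\alpha_k\sigma_k\,y_k^TS(y_k+\lambda^*)\le\eta_k\|u_k\|^2,\qquad \eta_k=\alpha_k\sigma_k\|S\lambda^*\|,
$$

where we used $S\succeq0$ and $\|y_k\|\le\|u_k\|\le\|u_k\|^2$. The proof of Lemma 1 therefore holds with $\varepsilon_k$ replaced by the summable sequence $\varepsilon_k+4\eta_k$. ∎

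## VII. Convergence of GTD2 and of the Multipliers

This section is not needed for Theorems 1 and 2. It shows that Lemma 1 also reaches the undamped variable, which is $\lambda_k$ in GTD3 and $\theta_k$ in GTD2. For this we append the mean update direction to $u_k$. Adding the squared vector field to the squared distance is a known Lyapunov construction; see Cherukuri et al. [12] for saddle-point dynamics and Achleitner et al. [13] for related linear functionals.

**Theorem 3.** *For each of the four algorithms, with $\sigma$ fixed, $(\theta_k,\lambda_k)$ converges with probability one to the solution of (3). For GTD2 the limit is $(\theta^*,0)$, as in [1].*

*Proof.* For GTD2, $(\theta^*,0)$ solves (3). Solutions for the other algorithms were given above. Put

$$
z_k=(x_k,y_k),\qquad M=\begin{bmatrix}G&-A^T\\A&H\end{bmatrix},\qquad \tilde u_k=(1,z_k,Mz_k).
$$

By Proposition 1, $\tilde u_k$ satisfies (5) with constant $(1+\|M\|)K$. By (9),

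$$
\mathbb E\big[\tilde u_k^T(\tilde u_{k+1}-\tilde u_k)\,\big|\,\mathcal F_k\big]=-\alpha_kQ(z_k),\qquad Q(z)=z^TMz+(Mz)^TM(Mz).
$$

For $z=(x,y)$ we have $z^TMz=x^TGx+y^THy$, so both terms of $Q$ are nonnegative. Suppose that $Q(z)=0$.

- If $G\succ0$, the first blocks of $z$ and $Mz$ vanish, so $x=0$ and $A^Ty=0$.
- If $H\succ0$, the second blocks vanish, so $y=0$ and $Ax=0$.

Each algorithm falls under at least one case, and nonsingularity of $A$ gives $z=0$. Thus $Q$ is positive definite. Lemma 1, applied to $\tilde u_k$ and its subvector $z_k$, gives $z_k\to0$ almost surely. ∎

## VIII. Comparative Analysis

The table lists what each route to Theorem 1 needs once the saddle point and the mean update are known. The middle two rows are established general methods as they would apply to GTD3.

| Route | Deterministic input | Passage to almost sure convergence |
|---|---|---|
| ODE method [1], [2], [4], [5] | Asymptotic stability, by eigenvalues, [3], or LaSalle's principle | Borkar–Meyn theorem |
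| Strict Lyapunov function [8], [9] | Stability and a converse Lyapunov theorem, or a constructed function as in [3], [13] | Robbins–Siegmund theorem |
| Non-strict descent, as in [14] | The cancellation (10) | Martingale convergence and a further argument excluding oscillation |
| This note | The cancellation (10) | Identity (4) twice, and summation of expectations |

The second route is the shortest earlier one that we know. It needs a function that decreases strictly in both variables. It also needs the Robbins–Siegmund theorem, whose usual proof rests on stopping times and Doob's convergence theorem. The proof of Theorem 1 above needs neither, and it consists of Lemma 1, Proposition 1, and the solution of (3).

The simplification relies on the pathwise bound (5), which is stronger than the conditional second-moment bound allowed in [6]. Lemma 1 therefore does not replace that theorem for general noise. For the finite Markov decision processes of [2], however, (5) holds automatically, so nothing is lost.

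## IX. Conclusion

We proved the convergence theorems for GTD3 and GTD4 from the cancellation of the primal-dual coupling and two uses of a fourth-power identity. The same argument covers GTD2, GTD5, the multipliers, and diminishing regularization. Like the original theorems, these results are asymptotic and concern independent samples. Whether an equally short argument gives rates or handles Markovian sampling is left open.
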